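\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Online Sequential Monte Carlo smoothing\\ without transition densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce an online particle smoother for additive functionals which uses no backward kernel, so that the hidden process need not have a transition density. The statistics carried by the particles are shrunk towards their mean at each step. The bias of this operation is cancelled exactly by a few signed auxiliary particles, which an asymptotic coupling drives towards the main ones. The expected cost per observation is linear in the number $N$ of particles. If the coupling contracts and the log-likelihoods are Lipschitz, we prove that the mean squared error after $n$ observations is at most $C(n/N+n^2/N^2)$, without compactness or minorization. For a class of dissipative stochastic differential equations with additive and possibly degenerate noise, $C$ depends neither on the dimension nor on the Euler step. This class contains a model on which every smoother built on backward kernels has an error of order at least $n^2/N$ for $n\le N$, unless $N$ is exponential in the dimension.
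\end{abstract}

\section{Introduction}
This paper deals with smoothing for a Markov chain $(X_k)_{k\ge0}$ seen through conditionally independent observations $(Y_k)_{k\ge0}$. Typically, $X_k$ is the solution to a stochastic differential equation (SDE) at time $t_k=k\Delta$. Likelihood inference in such a model rests on conditional expectations, given $Y_{0:n}$, of sums of $n$ terms which each involve one transition of the chain. The score and the intermediate quantity of the EM algorithm both have this form \cite{cmr}. The goal is a consistent online estimator of these expectations, with a cost per observation proportional to the number $N$ of particles and a variance of order $n/N$.

Summing along the ancestral lines of a particle filter is cheap and consistent, but the variance is of order $n^2/N$ \cite{pds}. One family of remedies stops updating the distant past. It includes the fixed-lag smoother \cite{ocdm,os} and the shrinkage estimator of Nemeth, Fearnhead and Mihaylova \cite{nfm}. For a fixed lag or shrinkage factor, these methods converge to the wrong value as $N$ grows.

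The second family reassigns ancestors through a backward kernel. It starts with the Forward Filtering Backward Smoothing (FFBS) algorithm \cite{dds,dgmo}, whose mean squared error is of order $n/N+n^2/N^2$ when the transition density is bounded above and below \cite{dlc}. The PaRIS algorithm \cite{ow} is an online version with linear cost. Gloaguen, Etienne and Le Corff \cite{gel} brought PaRIS to SDE with unit diffusion coefficient and gradient drift, by showing that a positive bounded unbiased estimator of the transition density is enough to sample from the backward kernel. This requirement was relaxed in \cite{glo,martin}, and \cite{yb} uses densities on path space instead. Dau and Chopin \cite{dc} unified backward smoothers, proved a nonasymptotic stability theorem, and showed that couplings under which two transitions meet exactly can replace density evaluations.

Every method of this second family relies on the same fact: a new particle could have been produced by several old ones. This never happens when transitions from distinct particles are mutually singular, as is common in infinite dimension. In large finite dimension backward kernels degenerate as well \cite{fs,ft}, even when the filter is accurate. Knowing the transition density exactly would not help.

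We show that backward kernels can be dispensed with. We start from the shrinkage step of \cite{nfm}, and we record what it takes from each particle in a signed auxiliary particle, called a shadow. A shadow is driven by the same noise as its owner and approaches it, but the two never have to meet. The shadows remove the bias of the shrinkage exactly (Lemma~\ref{lem:exact}). The main difficulty is to prove that they do not also undo its stabilizing effect. Our main result, Theorem~\ref{th:main}, gives the error bound known for FFBS, at linear cost and on a general metric space. Its assumptions contain the usual strong mixing condition. They also cover unbounded functionals of hypoelliptic diffusions and of Galerkin approximations to stochastic partial differential equations, uniformly in the number of modes. To our knowledge, no consistent online smoother was known to have a variance linear in $n$ without overlap between transitions.

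Several ingredients have a history. Signed particles were used for tangent filters in \cite{cln}, and pairs of coupled paths are the basis of weak derivative estimators \cite{pflug}. Couplings corrected by a Girsanov weight come from the ergodic theory of stochastic partial differential equations \cite{hairer,hms}, and filter stability in infinite dimension was studied in \cite{tvh}. Our analysis of the exact model is closest to \cite{csv}, which treats bounded metrics and unweighted couplings, and it borrows the weak Harris argument of \cite{hms}. The martingale decomposition of the error is classical \cite{delmoral}. For particle filters on noncompact spaces under other assumptions, see \cite{whiteley,dmg}.

The algorithm is presented in Section~\ref{sec:algo} and its error bound in Section~\ref{sec:conv}. Section~\ref{sec:ex} gives examples and the lower bound for backward smoothers. Appendix~\ref{sec:proofs} contains the proofs.

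\section{The shadow particle smoother}
\label{sec:algo}
Let $\mathsf{X}$ be a measurable space with a jointly measurable metric $\dist$. Fix $x_\star\in\mathsf{X}$ and write $v(x)=\dist(x,x_\star)$. The hidden chain is given by
\[
X_0\sim\chi\,,\qquad X_{k+1}=F_k(X_k,\varepsilon_k)\,,
\]
where $X_0,\varepsilon_0,\varepsilon_1,\ldots$ are independent. For an SDE, $\varepsilon_k$ is the path of Brownian increments on $[t_k,t_{k+1}]$. The observations are fixed, and $g_k(x)>0$ is the likelihood of $Y_k$ given $X_k=x$. The quantity to be estimated is
\begin{equation}
\label{eq:target}
\phi_{0:n|n}[H_n]=\frac{\E\left[H_n\prod_{k=0}^ng_k(X_k)\right]}{\E\left[\prod_{k=0}^ng_k(X_k)\right]}\,,\qquad H_n=\sum_{k=0}^{n-1}h_k(X_k,\varepsilon_k)\,.
\end{equation}
This includes sums of functions of $(X_k,X_{k+1})$ and integrals along the hidden path.

When a time $k$ and a state $x$ are understood, we write $X=F_k(x,\varepsilon_k)$ and $h=h_k(x,\varepsilon_k)$. A \emph{weighted coupling} is a triple $(X',h',W)$ of measurable functions of $(k,x,x',\varepsilon_k)$, with values in $\mathsf{X}\times\mathbb{R}\times(0,\infty)$, such that for all measurable $f\ge0$,
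\begin{equation}
\label{eq:coupling}
\E\left[Wf(X',h')\right]=\E\left[f\big(F_k(x',\varepsilon_k),h_k(x',\varepsilon_k)\big)\right]\,.
\end{equation}
We set
\begin{equation}
\label{eq:R}
R=W\,g_{k+1}(X')/g_{k+1}(X)\,.
\end{equation}
The variable $h'$ is needed only in the analysis. Condition \eqref{eq:coupling} replaces the unbiased density estimator of \cite{gel}. The transition from $x'$ is still estimated without bias, but by a weighted Dirac mass near $X$ instead of a density at $X$. If a positive transition density $\mathsf{q}_k$ is known and $h_k$ is a function of $(X_k,X_{k+1})$, one may take
\begin{equation}
\label{eq:classical}
X'=X\,,\qquad W=\mathsf{q}_k(x',X)/\mathsf{q}_k(x,X)\,.
\end{equation}

The algorithm runs on top of an unmodified bootstrap filter, with particles $\xi_k^i$ and normalized weights $\omega_k^i\propto g_k(\xi_k^i)$. Particle $i$ carries a statistic $\tau_k^i\in\mathbb{R}$ and a finite list $\mathcal{S}_k^i$ of shadows $(\zeta,\kappa)\in\mathsf{X}\times\mathbb{R}$. Together they encode the signed measure
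\begin{equation}
\label{eq:measure}
\mu_k^i=\tau_k^i\delta_{\xi_k^i}+\sum_{(\zeta,\kappa)\in\mathcal{S}_k^i}\kappa\big(\delta_\zeta-\delta_{\xi_k^i}\big)\,.
\end{equation}
The sum $\sum_i\omega_k^i\mu_k^i[f]$ estimates $\phi_{0:k|k}[H_kf(X_k)]$. Taking $f=1$ gives the estimator of \eqref{eq:target},
\[
S_n=\sum_{i=1}^N\omega_n^i\tau_n^i\,.
\]
Let $c\in(0,1]$. The numbers $\kappa^i=-c(\tau_k^i-S_k)$ have weighted mean zero, so adding $\kappa^i\delta_{x_\star}$ to every $\mu_k^i$ leaves $\sum_i\omega_k^i\mu_k^i$ unchanged. In the representation \eqref{eq:measure}, this shrinks $\tau_k^i$ towards $S_k$ and creates a shadow at $x_\star$. As the shadow approaches its owner, its term in \eqref{eq:measure} becomes small, and it can be discarded at random with little added variance. Algorithm~\ref{alg} keeps each shadow with probability $s\in(0,1)$ at each step.

\begin{algorithm}[ht]
\caption{Shadow particle smoother}
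\label{alg}
\begin{algorithmic}
\STATE For $1\le i\le N$, draw $\xi_0^i\sim\chi$ independently, and set $\tau_0^i=0$, $\mathcal{S}_0^i=\emptyset$.
\FOR{$k=0,\ldots,n-1$}
\STATE \emph{Shrinkage.} Compute $S_k$. For each $i$, set $\kappa^i=-c(\tau_k^i-S_k)$, add $\kappa^i$ to $\tau_k^i$ and append $(x_\star,\kappa^i)$ to $\mathcal{S}_k^i$.
\FOR{$i=1,\ldots,N$, independently}
\STATE \emph{Selection.} Draw an index $I$ with probabilities $(\omega_k^j)_{1\le j\le N}$.
\STATE \emph{Propagation.} Draw a copy $\varepsilon$ of $\varepsilon_k$ and set $\xi_{k+1}^i=F_k(\xi_k^I,\varepsilon)$.
\STATE For each $(\zeta,\kappa)\in\mathcal{S}_k^I$, let $(X'_\zeta,R_\zeta)$ be the value of $(X',R)$ at $(k,\xi_k^I,\zeta,\varepsilon)$.
\STATE Set $\tau_{k+1}^i=\tau_k^I+h_k(\xi_k^I,\varepsilon)+\sum_{(\zeta,\kappa)\in\mathcal{S}_k^I}\kappa(R_\zeta-1)$.
\STATE Put each $(X'_\zeta,\kappa R_\zeta/s)$ in $\mathcal{S}_{k+1}^i$ with probability $s$, independently.
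\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma shows that $S_n$ satisfies the same unbiasedness identity as the estimator based on ancestral lines. Assumptions H1--H4 are stated in Section~\ref{sec:conv}. Here they only ensure integrability.

\begin{lemma}
\label{lem:exact}
Assume H1--H4 and let $\ell_n^N=\prod_{k=0}^nN^{-1}\sum_ig_k(\xi_k^i)$. For all $n$, $N$, $c$ and $s$,
\[
\E\left[\ell_n^NS_n\right]=\E\Big[H_n\prod_{k=0}^ng_k(X_k)\Big]\,.
\]
The expected number of shadows propagated at each iteration is at most $N/(1-s)$.
\end{lemma}

The expected time per observation and the expected memory are therefore linear in $N$ and bounded in $n$.

\subsection*{Weighted couplings for SDE}
Let $B$ be a Brownian motion in $\mathbb{R}^m$ and let $\sigma$ be a $d\times m$ matrix of any rank, with Frobenius norm $\|\sigma\|_F$. Consider
\begin{equation}
\label{eq:sde}
\rmd X_t=\alpha(X_t)\rmd t+\sigma\rmd B_t\,.
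\end{equation}
Suppose that $\alpha$ is locally Lipschitz and that $|\alpha(0)|+\|\sigma\|_F\le L_0$. Suppose also that there are $\gamma>0$ and a locally Lipschitz $u:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}^m$ such that, for all $x,x'$,
\begin{equation}
\label{eq:A}
\begin{gathered}
|u(x,x')|\le L_0(1\wedge|x-x'|)\,,\\
\big(\alpha(x')-\alpha(x)+\sigma u(x,x')\big)\cdot(x'-x)\le-\gamma|x'-x|^2\,.
\end{gathered}
\tag{$A$}
\end{equation}
In words, a bounded feedback acting through the noise is enough to synchronize two solutions. The drift need not be a gradient and may have many stable equilibria. For $X_0=x$ and $X'_0=x'$, define
\begin{equation}
\label{eq:nudge}
\rmd X'_t=\alpha(X'_t)\rmd t+\sigma\rmd B'_t\,,\qquad \rmd B'_t=\rmd B_t+u_t\rmd t\,,\qquad u_t=u(X_t,X'_t)\,.
\end{equation}
Let $X'=X'_\Delta$, let $h'=h_k(x',B')$, and set
\[
W=\exp\Big(-\int_0^\Delta u_t\cdot\rmd B_t-\frac12\int_0^\Delta|u_t|^2\rmd t\Big)\,.
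\]
Since $u$ is bounded, \eqref{eq:coupling} follows from Girsanov's theorem and pathwise uniqueness. The same construction applies to the Euler scheme, with $\alpha$ and $u$ frozen at the grid points.

\section{Convergence results}
\label{sec:conv}
The following assumptions involve constants $\rho\in(0,1)$, $L\ge1$, $(M_q)_{q\ge1}$ and $(\eta_k)_{k\ge0}$. They are required for all $k\ge0$ and all $x,x'\in\mathsf{X}$. The $\mathrm{L}^p$ norm is denoted by $\|\cdot\|_p$.

\begin{itemize}
\item[\textbf{H1}] $|\log g_k(x)-\log g_k(x')|\le L\,\dist(x,x')$.
\item[\textbf{H2}] Almost surely, $\dist(X,X')\le\rho\,\dist(x,x')$ and $|\log W|\le L\,(1\wedge\dist(x,x'))\,\Xi$, for some random variable $\Xi\ge0$ with $\E[\exp(\Xi^2)]\le2$.
\item[\textbf{H3}] There is a point $\Phi_k(x)$ with $v(\Phi_k(x))\le\rho v(x)+L$ such that, for all $q\ge1$, $\E[\exp\{q\,\dist(X,\Phi_k(x))\}]\le M_q$. In addition, $\chi[e^{qv}]\le M_q$.
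\item[\textbf{H4}] $\|h\|_8\le\eta_ke^{Lv(x)}$ and $\|h-h'\|_8\le\eta_k\,\dist(x,x')\,e^{L(v(x)+v(x'))}$.
\end{itemize}

Assumption H1 holds if $Y_k$ is a Lipschitz function of $X_k$ plus a noise with Lipschitz log-density, such as a Laplace, logistic or Student noise. The constant $L$ is then the same for every observation record. The strong mixing setting is the special case where $\dist$ is the discrete metric and the coupling is \eqref{eq:classical}. Indeed, H1--H4 then hold whenever $\log\mathsf{q}_k$, $\log g_k$ and $h_k$ are uniformly bounded. For SDE they follow from \eqref{eq:A}.

\begin{proposition}
\label{prop:sde}
Consider \eqref{eq:sde} under \eqref{eq:A}, with the Euclidean metric, $x_\star=0$ and the coupling \eqref{eq:nudge}. Assume that $\chi$ has exponential moments of all orders. Then H2 and H3 hold with $\rho=e^{-\gamma\Delta/2}$, and with constants that depend only on $\gamma$, $L_0$, $\Delta$ and these moments. Let
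\begin{equation}
\label{eq:functional}
h_k=f_0(X_{t_k},X_{t_{k+1}})+\int_{t_k}^{t_{k+1}}f_1(X_t)\rmd t+\int_{t_k}^{t_{k+1}}f_2(X_t)\cdot\rmd B_t\,,
\end{equation}
where the $f_j$ may depend on $k$, $|f_j(0)|\le\eta$ and $|f_j(z)-f_j(z')|\le\eta|z-z'|(1+|z|+|z'|)^p$ for some $p\ge0$. Then H4 holds with $\eta_k=C(\gamma,L_0,\Delta,p)\,\eta$.

If $\alpha$ is globally Lipschitz, the same holds for the Euler scheme with any step $\delta$ such that $\Delta/\delta\in\mathbb{N}$ and $\delta(\mathrm{Lip}(\alpha)+L_0^2)^2\le\gamma$, the integrands in \eqref{eq:functional} being frozen at the grid points. The constants do not depend on $\delta$ or on $\mathrm{Lip}(\alpha)$.
\end{proposition}

By Girsanov's formula, \eqref{eq:functional} is the form taken by the score and by the intermediate quantity of the EM algorithm, for parameters of the observation model and for drift parameters acting in the range of $\sigma$.

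We first need the stability of the exact model. For a fixed horizon $n$, define
\[
\beta_k(x)=\E\Big[\prod_{j=k+1}^ng_j(X_j)\Big|X_k=x\Big]\,,\qquad
G_k(x)=\E\Big[\sum_{j=k}^{n-1}h_j(X_j,\varepsilon_j)\Big|X_k=x,Y_{0:n}\Big]\,,
\]
so that $\beta_n=1$ and $G_n=0$. Given $X_k=x$, conditioning on the observations multiplies the law of $\varepsilon_k$ by
\[
\varrho=g_{k+1}(X)\beta_{k+1}(X)/\beta_k(x)\,.
\]
We write $\bE[\,\cdot\,]=\E[\varrho\,\cdot\,]$. Thus $G_k(x)=\bE[h+G_{k+1}(X)]$.

\begin{lemma}
\label{lem:model}
Assume H1--H4. There are $C<\infty$ and $\lambda\in(0,1)$, depending only on $\rho$, $L$ and $(M_q)$, such that for all $k<n$ and all $x,x'$,
\begin{gather}
|\log\beta_k(x')-\log\beta_k(x)|\le C\,\dist(x,x')\,,\qquad \|\varrho\|_8+\|1/\varrho\|_8\le C\,,\label{eq:harnack}\\
|G_k(x)-G_k(x_\star)|\le C\bar\eta_ke^{Cv(x)}\,,\qquad\text{where }\ \bar\eta_k=\sum_{j=k}^{n-1}\lambda^{j-k}\eta_j\,.\label{eq:poisson}
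\end{gather}
\end{lemma}

\begin{theorem}
\label{th:main}
Assume H1--H4 and let $s\in(\rho^2,1)$. There is $c_0\in(0,1]$, depending only on $\rho$, $L$, $(M_q)$ and $s$, with the following property. For each $c\in(0,c_0]$ there is $C<\infty$, depending only on the same quantities and on $c$, such that for all $n\ge1$ and all $N\ge(c_0c)^{-2}$,
\[
\E\left[\big(S_n-\phi_{0:n|n}[H_n]\big)^2\right]\le\frac CN\sum_{k=0}^{n-1}\eta_k^2+\frac C{N^2}\Big(\sum_{k=0}^{n-1}\eta_k\Big)^2
\]
and
\[
\left|\E[S_n]-\phi_{0:n|n}[H_n]\right|\le\frac CN\sum_{k=0}^{n-1}\eta_k\,.
\]
\end{theorem}

For bounded $(\eta_k)$, the mean squared error is at most $C(n/N+n^2/N^2)$. When $n\le N$, this is the order obtained from $N$ independent exact draws of the smoothing distribution. If only one $\eta_k$ is nonzero, the bound is $C/N$ uniformly in $k$ and $n$, which covers fixed-point smoothing and filtering. No relation between $\rho$ and $L$ is required. For SDE, the dimension enters only through $\gamma$, $L_0$, $L$ and the moments of $\chi$.

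The mechanism is as follows. Suppose that a shadow of weight $\kappa$ is created for a particle at $\xi$. The shrinkage, together with all that this shadow will later give back, changes the final statistic by $\kappa\beta_k(x_\star)/\beta_k(\xi)$ in conditional mean given the observations. This has the same sign as $\kappa$. The shadow therefore rescales the shrinkage but does not cancel it. The dispersion of the statistics is dissipated at a rate of order $c$, while the variance added by the shadows is of order $c^2$.

\section{Examples}
\label{sec:ex}

\subsection*{A hypoelliptic model}
Consider the damped oscillator
\[
\rmd X^{(1)}_t=X^{(2)}_t\rmd t\,,\qquad \rmd X^{(2)}_t=\big(-X^{(1)}_t-X^{(2)}_t+\theta\sin X^{(1)}_t\big)\rmd t+\rmd B_t\,,
\]
which has several stable equilibria for large $\theta$. The linear part of the drift is a stable matrix, so it is strictly dissipative after a linear change of coordinates. Condition \eqref{eq:A} then holds for every $\theta$, with $u(x,x')=\theta(\sin x^{(1)}-\sin x'^{(1)})$. More generally, let $\alpha=\alpha_0+\sigma f$, where $f$ is bounded and Lipschitz and $(\alpha_0(x')-\alpha_0(x))\cdot(x'-x)\le-\gamma|x'-x|^2$. Then \eqref{eq:A} holds with $u=f(x)-f(x')$, whether or not a transition density exists.

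\subsection*{The Allen--Cahn model}
Consider the equation $\partial_tx=\partial_y^2x+\theta x-x^3$ on $(0,\pi)$, with Dirichlet boundary conditions. Force each of the first $m$ sine modes by an independent white noise, where $\nu=(m+1)^2>\theta$. Let \eqref{eq:sde} be the Galerkin projection on $d\ge m$ modes, with the norm of $\mathrm{L}^2(0,\pi)$, and let $\Pi$ be the projection on the forced modes. With $z=x'-x$, the pointwise inequality $(x'^3-x^3)z\ge z^4/4$ gives
\[
(\alpha(x')-\alpha(x))\cdot z\le-(\nu-\theta)|z|^2+\nu|\Pi z|^2-|z|^4/(4\pi)\,.
\]
Define $u$ by $\sigma u=-\nu\,(1\wedge(\sqrt{4\pi\nu}/|z|))\,\Pi z$. The term $\nu|\Pi z|^2$ is cancelled by the feedback if $|z|^2\le4\pi\nu$, and is dominated by the quartic term otherwise. Hence \eqref{eq:A} holds with $\gamma=\nu-\theta$ and with $L_0$ independent of $d$. Theorem~\ref{th:main} therefore applies uniformly in the number of modes.

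\subsection*{Comparison with backward smoothers}
Let $I_{k+1}^i$ be the index of the parent of $\xi_{k+1}^i$ in the bootstrap filter. A \emph{backward smoother} is an estimator $\sum_i\omega_n^i\tau_n^i$ with $\tau_0^i=0$ and
\[
\tau_{k+1}^i=\sum_{j=1}^N\Lambda_k(i,j)\big\{\tau_k^j+h_k(\xi_k^j,\xi_{k+1}^i)\big\}\,.
\]
Here $\Lambda_k$ is any random stochastic matrix with the following property: if $J$ is drawn from $\Lambda_k(i,\cdot)$, then $(J,\xi_{k+1}^i)$ and $(I_{k+1}^i,\xi_{k+1}^i)$ have the same law given $(\xi_k^j)_{j}$. This is the validity condition of \cite[Theorem~2.1]{dc}. It covers forward-only FFBS, PaRIS with any number of backward draws, whether or not they are obtained as in \cite{gel}, and the MCMC kernels of \cite{dc}.

Take the stationary Ornstein--Uhlenbeck process with $\alpha(x)=-x$ and $\sigma=\sqrt2\,\mathrm{diag}(1,1/2,\ldots,1/d)$. Let $g_k=1$, and let $h_k$ be the first coordinate of $X_{k+1}$. Condition \eqref{eq:A} holds with $u=0$, the transitions can be simulated exactly, and H1--H4 hold with constants independent of $d$. For $N\ge n\vee(c_0c)^{-2}$, the mean squared error of Algorithm~\ref{alg} is thus at most $Cn/N$ in every dimension. The next result, in the spirit of \cite{fs,ft}, shows that no backward smoother can satisfy Theorem~\ref{th:main}.

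\begin{proposition}
\label{prop:lower}
There is $C<\infty$, depending only on $\Delta$, such that if $1\le n\le N$ and $d\ge C\log(2N)$, every backward smoother has a mean squared error at least $n^2/(CN)$ in this model.
\end{proposition}

\section{Conclusions}
Consistent online smoothing, with linear cost and a variance linear in time, does not require a transition density or any overlap between transitions. It is enough to be able to drive two copies of the hidden process towards each other, with a likelihood ratio that is controlled by their distance.

The result has limits. First, the algorithm targets the model that is simulated. With an Euler scheme the Monte Carlo error is uniform in the step, but the discretization bias remains, whereas \cite{gel} avoids it for its class of SDE. Second, H1 covers Gaussian observation noise only when the observation function and the record are bounded, and Proposition~\ref{prop:sde} is restricted to additive noise. Third, $c_0$ and $C$ are not optimized, and no claim is made on numerical performance. In particular, a fixed-lag smoother whose lag grows like $\log(nN)$ may be expected to lose only logarithmic factors.

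\appendix
\section{Proofs}
\label{sec:proofs}
We write $r=\dist(x,x')$. Until the end of the proof of Theorem~\ref{th:main}, $C$ denotes a constant which depends only on $\rho$, $L$, $(M_q)$ and $s$, and which may change from line to line. By H3,
\begin{equation}
\label{eq:drift}
\E\big[e^{qv(X)}\big]\le e^{qL}M_q\,e^{\rho qv(x)}\,,\qquad q\ge1\,.
\end{equation}
By H1, H2 and the inequality $|R-1|\le|\log R|e^{|\log R|}$,
\begin{equation}
\label{eq:Rbound}
|\log R|\le Lr+L(1\wedge r)\Xi\,,\qquad\|R-1\|_8\le Cre^{Lr}\,,\qquad\|R\|_8\le e^{Cr}\,.
\end{equation}

It is convenient to add a time $-1$. Set $X_{-1}=x_\star$ and $g_{-1}=1$, and let $F_{-1}(x,\varepsilon_{-1})=\varepsilon_{-1}\sim\chi$. For this transition take $X'=X$, $W=1$ and $h=h'=\eta_{-1}=0$. Then H1--H4 hold for $k=-1$, and $G_{-1}(x_\star)=\phi_{0:n|n}[H_n]$. The initialization of Algorithm~\ref{alg} is an ordinary iteration started from $N$ particles at $x_\star$, with zero statistics and no shadows.

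\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $|f|$ grow at most exponentially in $v$. For fixed $n$ and $N$, the statistics and the weights of the shadows are linear combinations of finitely many simulated values of $h$. By \eqref{eq:drift} and \eqref{eq:Rbound}, the coefficients have moments of all orders, and so do $\ell_k^N$ and the values of $f$ at particles and shadows. All expectations below are therefore finite.

Set $Q_kf(x)=\E[g_{k+1}(X)f(X)]$ and $Q_k^hf(x)=\E[hg_{k+1}(X)f(X)]$. Consider a parent at $x$, with statistic $\tau$ and measure $\mu$ after shrinkage, and let $\mu'$ be the measure of its offspring. The average of $\mu'[f]$ over the survival of the shadows is
\[
\Big(\tau+h-\sum\kappa\Big)f(X)+\sum\kappa R_\zeta f(X'_\zeta)\,.
\]
By \eqref{eq:coupling} and \eqref{eq:R}, it follows that $\E[g_{k+1}(X)\mu'[f]]=\mu[Q_kf]+Q_k^hf(x)$. Shrinkage does not change $\sum_i\omega_k^i\mu_k^i$. Hence $\gamma_k[f]=\E[\ell_k^N\sum_i\omega_k^if(\xi_k^i)]$ and $\nu_k[f]=\E[\ell_k^N\sum_i\omega_k^i\mu_k^i[f]]$ satisfy
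\[
\gamma_{k+1}[f]=\gamma_k[Q_kf]\,,\qquad\nu_{k+1}[f]=\nu_k[Q_kf]+\gamma_k[Q_k^hf]\,,
\]
with $\gamma_0[f]=\chi[g_0f]$ and $\nu_0=0$. The solution is $\nu_k[f]=\E[H_kf(X_k)\prod_{j\le k}g_j(X_j)]$, and $f=1$ gives the first claim.

The survival draws are independent of the filter. The shadow created $l$ iterations earlier on a given ancestral line is thus present with probability $s^l$. Summing over $l\ge0$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
The proof applies to $-1\le k<n$. By H1 and \eqref{eq:drift}, each $\beta_k$ is finite and positive. By \eqref{eq:coupling},
\begin{equation}
\label{eq:ratio}
\frac{\beta_k(x')}{\beta_k(x)}=\bE\left[R\,\frac{\beta_{k+1}(X')}{\beta_{k+1}(X)}\right]\,.
\end{equation}

\emph{Proof of \eqref{eq:harnack}.} For $t\ge1$, set
\[
\Gamma_t(r)=\sum_{l\ge0}\big\{L\rho^lr+2Lt(1\wedge\rho^lr)\big\}\,.
\]
Since $1\wedge r\le r^{1/3}$ and $tr^{1/3}\le r+t^{3/2}$, we have $\Gamma_t(r)\le C(r+t^{3/2})$, with $C$ independent of $t$. We show by backward induction that, for a suitable $t$,
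\begin{equation}
\label{eq:induction}
|\log\beta_k(x')-\log\beta_k(x)|\le\Gamma_t(r)\qquad\text{for all }x,x'\,.
\end{equation}
This is clear for $k=n$. Assume it at time $k+1$. Let $f=\log(g_{k+1}\beta_{k+1})$ and $D=\dist(X,\Phi_k(x))$. Then $|f(X)-f(\Phi_k(x))|\le C(D+t^{3/2})$. As $\varrho=e^{f(X)}/\E[e^{f(X)}]$, H3 and Jensen's inequality give
\begin{equation}
\label{eq:logrho}
|\log\varrho|\le C(D+t^{3/2})\,,\qquad\E[\varrho^2]\le\exp(Ct^{3/2})\,.
\end{equation}
These constants do not depend on $t$, $k$ or $n$. We can therefore fix $t$ once and for all so that $Ct^{3/2}\le t^2$. By the Cauchy--Schwarz inequality, $\bE[e^{\Xi^2/2}]\le\sqrt2e^{t^2/2}\le e^{t^2}$. Hence $\bE[\Xi]\le2t$ by Jensen's inequality, and
\begin{equation}
\label{eq:logR}
\bE|\log R|\le Lr+2Lt(1\wedge r)\,.
\end{equation}
Jensen's inequality in \eqref{eq:ratio} now yields
\[
\log\beta_k(x')-\log\beta_k(x)\ge-\bE|\log R|-\Gamma_t(\rho r)\ge-\Gamma_t(r)\,.
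\]
Exchanging $x$ and $x'$ proves \eqref{eq:induction}. With $t$ fixed, $\Gamma_t(r)\le Cr$, and \eqref{eq:logrho} gives the moments of $\varrho$ and $1/\varrho$.

\emph{Proof of \eqref{eq:poisson}.} Let
\[
\bar R=R\,\frac{\beta_{k+1}(X')\beta_k(x)}{\beta_{k+1}(X)\beta_k(x')}\,.
\]
By \eqref{eq:coupling}, the law of $(X',h')$ under $\bE[\bar R\,\cdot\,]$ is that of a transition from $x'$ conditioned on the observations. By \eqref{eq:harnack}, \eqref{eq:Rbound} and \eqref{eq:logR}, there is a constant $C_0$ such that
\[
\bE|\log\bar R|\le C_0r\,,\qquad\|\bar R-1\|_8\le Cre^{Cr}\,.
\]
Write $\bar h_k(x)=\bE[h]$. By H4, H\"older's inequality and $r\le v(x)+v(x')$,
\begin{equation}
\label{eq:hbar}
|\bar h_k(x)-\bar h_k(x')|\le\bE|h-h'|+\bE|(\bar R-1)h'|\le C\eta_k\,r\,e^{C(v(x)+v(x'))}\,.
\end{equation}

The law of $(X,X')$ under $\bE[(1\wedge\bar R)\,\cdot\,]$ has mass at least $e^{-C_0r}$, by Jensen's inequality. Its marginals are dominated by the conditioned transitions from $x$ and $x'$. Adding the normalized product of the two remainders gives a coupling $(U,U')$ of these transitions such that $\dist(U,U')\le\rho r$ with probability at least $e^{-C_0r}$. With $\varphi(r)=1-\exp\{-2C_0r/(1-\rho)\}$, this implies
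\[
\E[\varphi(\dist(U,U'))]\le1-e^{-C_0r}\{1-\varphi(\rho r)\}=\varphi\big((1+\rho)r/2\big)\,.
\]
By \eqref{eq:harnack} and \eqref{eq:drift}, for each $q\ge1$ there is $b_q\ge1$ such that
\begin{equation}
\label{eq:bardrift}
\bE[e^{qv(X)}]\le\|\varrho\|_2\,\|e^{qv(X)}\|_2\le e^{qv(x)}/2+b_q\,.
\end{equation}
Thus $\mathcal{V}(x,x')=e^{v(x)}+e^{v(x')}$ satisfies $\E[\mathcal{V}(U,U')]\le\mathcal{V}(x,x')/2+b$, with $b=2b_1$.

We now argue as in \cite{hms}. On $\{\mathcal{V}\le4b\}$ the distance $r$ is bounded, so $\varphi((1+\rho)r/2)\le(1-\delta)\varphi(r)$ there, for some $\delta\in(0,1)$. Let $\tilde\dist=\{\varphi(\dist)(1+\delta\mathcal{V}/b)\}^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\big(\E[\tilde\dist(U,U')]\big)^2\le\tilde\dist(x,x')^2\times
\begin{cases}
1-\delta^2&\text{if }\mathcal{V}(x,x')\le4b\,,\\
(1+3\delta)/(1+4\delta)&\text{otherwise.}
\end{cases}
\]
Hence $\E[\tilde\dist(U,U')]\le\lambda^2\tilde\dist(x,x')$ for some $\lambda\in(0,1)$. Moreover $\dist^2\le C\tilde\dist$, because $\mathcal{V}\ge e^{\dist/2}$.

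Iterate this coupling from $(U_k,U'_k)=(x,x_\star)$. Then $\|\dist(U_j,U'_j)\|_2\le C\lambda^{j-k}e^{v(x)}$. By \eqref{eq:bardrift}, $\E[e^{qv(U_j)}]\le e^{qv(x)}+2b_q$, and likewise for $U'_j$. Since
\[
G_k(x)-G_k(x_\star)=\sum_{j=k}^{n-1}\E\big[\bar h_j(U_j)-\bar h_j(U'_j)\big]\,,
\]
the bound \eqref{eq:poisson} follows from \eqref{eq:hbar} and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma describes the propagation of a single particle. Let $\psi(r)=re^{Ar}$. For a particle at $x$ at time $k$, with statistic $\tau$ and shadows $(\zeta,\kappa)$, define
\begin{equation}
\label{eq:TZ}
T=\tau+\sum\kappa\Big(\frac{\beta_k(\zeta)}{\beta_k(x)}-1\Big)+G_k(x)\,,\qquad Z=\sum|\kappa|\,\psi(\dist(x,\zeta))\,.
\end{equation}
Let $T'$ and $Z'$ be the same quantities for an offspring at time $k+1$, produced by the propagation step alone.

\begin{lemma}
\label{lem:one}
If the constant $A$ is large enough, depending only on $\rho$, $L$ and $(M_q)$, then $\bE[T']=T$, $\bE[Z'^2]\le(\rho^2/s)Z^2$, and
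\[
|T-\tau-G_k(x_\star)|+\|T'-T\|_8+\|Z'\|_8\le C\big(Z+\bar\eta_ke^{Cv(x)}\big)\,.
\]
\end{lemma}

\begin{proof}
Let $\mathbf{1}_\zeta$ indicate that the shadow $(\zeta,\kappa)$ is kept. Then
\[
T'=\tau+h+G_{k+1}(X)+\sum\kappa\left\{R_\zeta-1+\frac{\mathbf{1}_\zeta}sR_\zeta\Big(\frac{\beta_{k+1}(X'_\zeta)}{\beta_{k+1}(X)}-1\Big)\right\}\,.
\]
Averaging over the $\mathbf{1}_\zeta$ and using \eqref{eq:ratio} gives $\bE[T']=T$.

Write $r=\dist(x,\zeta)$. By \eqref{eq:harnack} and \eqref{eq:Rbound}, both $|\beta_k(\zeta)/\beta_k(x)-1|$ and the $\mathrm{L}^8$ norm of the term in braces are at most $C\psi(r)$ when $A$ is large. Next, $h+G_{k+1}(X)-G_k(x)=f-\bE[f]$ with $f=h+G_{k+1}(X)-G_{k+1}(x_\star)$. By H4, \eqref{eq:poisson}, \eqref{eq:drift} and $\bar\eta_k=\eta_k+\lambda\bar\eta_{k+1}$, we have $\|f\|_8\le C\bar\eta_ke^{Cv(x)}$. Also $|\bE[f]|\le C\|f\|_8$. Together with \eqref{eq:poisson}, this bounds $|T-\tau-G_k(x_\star)|$ and $\|T'-T\|_8$.

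Finally, by H2,
\[
Z'\le\sum|\kappa|\,\frac{\mathbf{1}_\zeta}s\,R_\zeta\,\rho r\,e^{A\rho r}\,.
\]
We have $\|R_\zeta\|_8\le e^{Cr}$ and $\bE[R_\zeta^2]^{1/2}\le1+C\|R_\zeta-1\|_4\le e^{Cr}$. Choose $A$ so that $C+A\rho\le A$. Both bounds on $Z'$ then follow from Minkowski's inequality, since $\E[(\mathbf{1}_\zeta/s)^2]=1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\F_k$ be the $\sigma$-field generated by the algorithm up to the start of iteration $k$. We mostly omit the time index, write particle indices as subscripts, and set $\av{f}=N^{-1}\sum_if_i$. The quantities $\tau_i$, $T_i$ and $Z_i$ are taken before shrinkage. Define
\[
\pi_i=\frac{\omega_i\beta_k(\xi_i)}{\sum_j\omega_j\beta_k(\xi_j)}\,,\qquad b_i=\frac{\beta_k(x_\star)}{\beta_k(\xi_i)}\,,\qquad\bar T_k=\sum_i\pi_iT_i\,.
\]
Then $\bar T_{-1}=\phi_{0:n|n}[H_n]$ and $\bar T_n=S_n$. With the convention $\bar T_{-2}=\bar T_{-1}$, let
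\begin{gather*}
O_i=\tau_i-S_k\,,\qquad e_i=T_i-\tau_i-G_k(x_\star)\,,\qquad\Upsilon_i=T_i-\bar T_{k-1}\,,\\
P_i=O_i^2+Z_i^2+\bar\eta_k^2\,,\qquad\Theta_i=\big(e^{qv(\xi_i)}+\av{e^{qv(\xi)}}\big)^{1/q}\ge1\,.
\end{gather*}
The weight $\Theta_i$ measures how far particle $i$ and the whole cloud are from $x_\star$.

The letter $a\ge1$ denotes an exponent which may grow from line to line. It depends only on the constants in H1--H3 and on $s$, and \emph{not on $q$}. It is increased finitely many times, and $q$ is fixed so that $\rho q+4a\le q$ for its final value. The constants $C$ may depend on this $q$, but not on $c$, $N$, $n$ or $k$.

For a constant $K>3$ chosen in Step~3, we follow the three quantities
\begin{gather*}
y_k=\E\av{\Theta^q(\Upsilon^2+Z^2)}\,,\qquad
\mathcal{E}_k=\E\sum_i\pi_i\big\{(T_i-\bar T_k)^2+KZ_i^2\big\}\,,\\
\mathcal{D}_k=\E\sum_i\pi_i\big(b_iO_i^2+Z_i^2\big)\,,
\end{gather*}
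and we set $z_k=y_k+\bar\eta_k^2$. Note that $y_{-1}=\mathcal{E}_{-1}=0$.

\medskip
\emph{Step 1: comparison of weights.} By Jensen's inequality, for $0\le p\le q$ and every $i$,
\begin{equation}
\label{eq:F1}
\av{e^{pv(\xi)}}\le\Theta_i^p\,,\qquad\av{\Theta^p}\le2\Theta_i^p\,.
\end{equation}
The functions $\log g_k$ and $\log\beta_k$ are Lipschitz, and $\av{e^{-pv(\xi)}}\ge\av{e^{pv(\xi)}}^{-1}$. Hence
\begin{equation}
\label{eq:F2}
\Theta_i^{-a}\le N\omega_i\,,\ N\pi_i\,,\ b_i\le\Theta_i^a\,.
\end{equation}
In particular $\mathcal{E}_k\le Ky_k$. By \eqref{eq:drift}, for every $j$,
\begin{equation}
\label{eq:cloud}
\E\big[e^{qv(\xi_{k+1}^i)}\big|\F_k\big]\le C\av{\Theta^{\rho q+a}}\le C\Theta_j^{\rho q+a}\,.
\end{equation}
Since $\rho q+a<q$, the first inequality shows that $\E\av{\Theta^q}$ at time $k+1$ is at most half its value at time $k$, plus a constant. Thus $\E\av{\Theta^q}\le C$ at all times.

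Let $\bar f$ be the mean of real numbers $(f_i)$ under $\omega$ or $\pi$, and let $t\in\mathbb{R}$. Then $(\bar f-t)^2\le\av{\Theta^a(f-t)^2}$, so by \eqref{eq:F1},
\[
\av{\Theta^p(f-\bar f)^2}\le6\av{\Theta^{p+a}(f-t)^2}\,,\qquad 0\le p\le q\,.
\]
Lemma~\ref{lem:one} gives $e_i^2\le C(Z_i^2+\bar\eta_k^2\Theta_i^a)$. Apply the last display first to $f=T$ and $t=S_k+G_k(x_\star)$, for which $f-t=O+e$. Apply it then to $f=\tau$ and $t=\bar T_{k-1}-G_k(x_\star)$, for which $f-t=\Upsilon-e$. This gives
\begin{align}
\av{\Theta^p(T-\bar T_k)^2}&\le C\av{\Theta^{p+a}P}&&\text{if }p\le q\,,\label{eq:F3}\\
\E\av{\Theta^pP}&\le Cz_k&&\text{if }p+a\le q\,.\label{eq:F4}
\end{align}

By \eqref{eq:TZ}, shrinkage replaces $T_i$ and $Z_i$ by
\[
\tilde T_i=T_i-cb_iO_i\,,\qquad\tilde Z_i=Z_i+c|O_i|\psi(v(\xi_i))\le Z_i+c\,\Theta_i^a|O_i|\,.
\]
As $\pi_ib_i$ is proportional to $\omega_i$,
\begin{equation}
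\label{eq:zero}
\sum_i\pi_ib_iO_i=0\,,\qquad\sum_i\pi_i\tilde T_i=\bar T_k\,.
\end{equation}

Given $\F_k$, the $N$ offspring are independent and identically distributed. A prime refers to the first of them, so that $\Upsilon'=T'-\bar T_k$. We write $\E_j$, $\bE_j$ and $\|\cdot\|_{p,j}$ for expectations and norms given $\F_k$ and given that its parent is $j$. Let $V_j=\|\Upsilon'\|_{8,j}^2+\|Z'\|_{8,j}^2$. Lemma~\ref{lem:one}, applied after shrinkage, gives $V_j\le C\{(T_j-\bar T_k)^2+\Theta_j^aP_j\}$. By \eqref{eq:F3},
\begin{equation}
\label{eq:F5}
\av{\Theta^pV}\le C\av{\Theta^{p+a}P}\,,\qquad 0\le p\le q\,.
\end{equation}

Finally, let
\[
w_i=\frac{g_{k+1}(\xi_{k+1}^i)\beta_{k+1}(\xi_{k+1}^i)}{\sum_j\omega_j\beta_k(\xi_j)}\,,\qquad w=w_1\,,\qquad\bar w=\frac1N\sum_iw_i\,.
\]
The weights $\pi$ at time $k+1$ are $w_i/(N\bar w)$. If the parent is $j$, then $w=\varrho\,\pi_j/\omega_j$. Hence, for any function $f$ of the first offspring,
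\begin{equation}
\label{eq:tilt}
\E[wf|\F_k]=\sum_j\pi_j\bE_j[f]\,.
\end{equation}
In particular $\E[w|\F_k]=1$, and $\E[w\Upsilon'|\F_k]=0$ by Lemma~\ref{lem:one} and \eqref{eq:zero}. By \eqref{eq:harnack}, \eqref{eq:F1} and \eqref{eq:F2}, for every $j$,
\begin{equation}
\label{eq:w}
\E_j[w^8+w^{-8}]+\E[w^8+w^{-8}|\F_k]\le C\Theta_j^a\,.
\end{equation}

\medskip
\emph{Step 2: recursion for $y_k$.} By exchangeability, $y_{k+1}=\E[\Theta'^q(\Upsilon'^2+Z'^2)]$. Moreover,
\[
\Theta'^q\le2e^{qv(\xi')}+\frac1N\sum_{i\ge2}e^{qv(\xi_{k+1}^i)}\,.
\]
By \eqref{eq:drift}, $\|e^{qv(\xi')}\|_{2,j}\le C\Theta_j^{\rho q}$. The sum over $i\ge2$ is conditionally independent of the first offspring, and its conditional mean is bounded by \eqref{eq:cloud}. Therefore
\begin{equation}
\label{eq:theta}
\E_j[\Theta'^q]\le C\Theta_j^q\,,\qquad\E_j[\Theta'^q(\Upsilon'^2+Z'^2)]\le C\Theta_j^{\rho q+a}V_j\,.
\end{equation}
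Sum against $\omega_j$ and use \eqref{eq:F2} and \eqref{eq:F5}. This gives $y_{k+1}\le C\,\E\av{\Theta^{\rho q+a}P}$. By \eqref{eq:F4} and induction, all $y_k$ are finite, and so are $\mathcal{E}_k$ and $\mathcal{D}_k$.

For $t\ge1$, separate the particles with $\Theta_i>t$ from the others. By \eqref{eq:F2},
\[
\E\av{\Theta^{\rho q+a}P}\le t^{-1}\E\av{\Theta^{\rho q+a+1}P}+t^{\rho q+3a}(\mathcal{D}_k+\bar\eta_k^2)\,.
\]
Apply \eqref{eq:F4} to the first term and take for $t$ a large constant. We obtain, for a constant $C_1\ge1$,
\begin{equation}
\label{eq:rec1}
y_{k+1}\le y_k/2+C_1\mathcal{D}_k+C\bar\eta_k^2\,.
\end{equation}

\medskip
\emph{Step 3: recursion for $\mathcal{E}_k$.} The difference between $T_i-\bar T_k$ and $O_i+e_i$ does not depend on $i$. By \eqref{eq:zero},
\[
2\sum_i\pi_ib_iO_i(T_i-\bar T_k)=2\sum_i\pi_ib_iO_i(O_i+e_i)\ge\sum_i\pi_ib_i(O_i^2-e_i^2)\,.
\]
Using $t\le1+t^2$ for the coefficient of $Z_i^2$, and increasing $a$,
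\[
cb_ie_i^2\le Cc\,\Theta_i^a(Z_i^2+\bar\eta_k^2)\le Z_i^2+C\Theta_i^a(c^2Z_i^2+\bar\eta_k^2)\,.
\]
Expanding the square therefore gives
\begin{multline}
\label{eq:shrink}
\sum_i\pi_i(\tilde T_i-\bar T_k)^2\le\sum_i\pi_i\big\{(T_i-\bar T_k)^2-cb_iO_i^2+Z_i^2\big\}\\
+C\av{\Theta^a(c^2P+\bar\eta_k^2)}\,.
\end{multline}

By Lemma~\ref{lem:one} and \eqref{eq:harnack}, there is a constant $C_2$, independent of $K$, such that
\[
\bE_j[\Upsilon'^2+KZ'^2]\le(\tilde T_j-\bar T_k)^2+(C_2+K\rho^2/s)\tilde Z_j^2+C\bar\eta_k^2\Theta_j^a\,.
\]
As $\rho^2<s$, we can fix $K$ so that $C_2+K\rho^2/s\le K-3$. Then
\[
(K-3)\tilde Z_j^2\le(K-2)Z_j^2+Cc^2\Theta_j^aO_j^2\,.
\]
Combine these two bounds with \eqref{eq:tilt}, \eqref{eq:shrink} and \eqref{eq:F4}. Since $c\le1$,
\begin{equation}
\label{eq:tilted}
\E[w(\Upsilon'^2+KZ'^2)]\le\mathcal{E}_k-c\,\mathcal{D}_k+Cc^2y_k+C\bar\eta_k^2\,.
\end{equation}

It remains to account for the normalization. A variance is at most the second moment about $\bar T_k$, so
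\[
\mathcal{E}_{k+1}\le\E\big[(w/\bar w)(\Upsilon'^2+KZ'^2)\big]\,.
\]
By \eqref{eq:F2} at time $k+1$,
\[
w/\bar w=w+(1-\bar w)\,w/\bar w\le w+|1-\bar w|\,\Theta'^a\,.
\]
By \eqref{eq:theta} and $4a\le q$, we have $\|\Theta'^a\|_{4,j}\le C\Theta_j^a$. By \eqref{eq:w} and the Marcinkiewicz--Zygmund inequality for $\sum_{i\ge2}(w_i-1)$, we have $\|1-\bar w\|_{4,j}\le CN^{-1/2}\Theta_j^a$. H\"older's inequality, \eqref{eq:F5} and \eqref{eq:F4} then give
\[
\E\big[|1-\bar w|\,\Theta'^a(\Upsilon'^2+KZ'^2)\big]\le CN^{-1/2}\,\E\av{\Theta^aV}\le CN^{-1/2}z_k\,.
\]
With \eqref{eq:tilted}, this yields, for a constant $C_3\ge1$,
\begin{equation}
\label{eq:rec2}
\mathcal{E}_{k+1}\le\mathcal{E}_k-c\,\mathcal{D}_k+C_3(c^2+N^{-1/2})y_k+C\bar\eta_k^2\,.
\end{equation}

\medskip
\emph{Step 4: stability of the statistics.} Let $c_0=1/(8C_1C_3)$, and assume $c\le c_0$ and $N\ge(c_0c)^{-2}$. Then $C_3(c^2+N^{-1/2})\le c/(4C_1)$. Set $\mathcal{L}_k=\mathcal{E}_k+cy_k/C_1$. When \eqref{eq:rec1} and \eqref{eq:rec2} are combined, $\mathcal{D}_k$ cancels and
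\[
\mathcal{L}_{k+1}\le\mathcal{L}_k-\frac c{4C_1}y_k+C\bar\eta_k^2\le(1-\delta)\mathcal{L}_k+C\bar\eta_k^2\,,\qquad\delta=\frac c{4C_1(K+1)}\,,
\]
because $\mathcal{L}_k\le(K+1)y_k$. From here on $C$ may depend on $c$. As $\mathcal{L}_{-1}=0$ and $y_k\le C_1\mathcal{L}_k/c$,
\[
z_k^{1/2}\le C\sum_{j=-1}^k(1-\delta)^{(k-j)/2}\bar\eta_j\,.
\]
Two applications of Young's convolution inequality give
\begin{equation}
\label{eq:sums}
\sum_{k=-1}^{n-1}z_k\le C\sum_{k=0}^{n-1}\eta_k^2\,,\qquad\sum_{k=-1}^{n-1}z_k^{1/2}\le C\sum_{k=0}^{n-1}\eta_k\,.
\end{equation}

\medskip
\emph{Step 5: the error.} Let $\mathcal{M}_k=N^{-1}\sum_iw_i(T_{k+1}^i-\bar T_k)$. Then
\[
\bar T_{k+1}-\bar T_k=\mathcal{M}_k/\bar w=\mathcal{M}_k+\mathcal{R}_k\,,\qquad\mathcal{R}_k=\mathcal{M}_k(1-\bar w)/\bar w\,.
\]
Given $\F_k$, $\mathcal{M}_k$ is an average of $N$ independent centered copies of $w\Upsilon'$. Let $f_j=\|w\Upsilon'\|_{4,j}^2$, so that $f_j\le C\Theta_j^aV_j$ by \eqref{eq:w}. Then
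\[
\E[\mathcal{M}_k^4|\F_k]\le\frac1{N^3}\sum_j\omega_jf_j^2+\frac3{N^2}\Big(\sum_j\omega_jf_j\Big)^2\le\frac C{N^2}\av{\Theta^aV}^2\,.
\]
For the first term we used $\sum_jN\omega_jf_j^2\le\{\sum_j(N\omega_j)^{1/2}f_j\}^2$. Next, the Marcinkiewicz--Zygmund inequality, the bound $\bar w^{-8}\le N^{-1}\sum_iw_i^{-8}$ and \eqref{eq:w} give
\[
\E\big[(1-\bar w)^4\bar w^{-4}\big|\F_k\big]^{1/2}\le CN^{-1}\min_j\Theta_j^a\,.
\]
By the conditional Cauchy--Schwarz inequality, \eqref{eq:F5} and \eqref{eq:F4},
\[
\E[\mathcal{M}_k^2]\le Cz_k/N\,,\qquad\E[\mathcal{R}_k^2]\le Cz_k/N^2\,.
\]
Finally, $S_n-\phi_{0:n|n}[H_n]=\sum_{k=-1}^{n-1}(\mathcal{M}_k+\mathcal{R}_k)$, and the $\mathcal{M}_k$ are martingale increments. Use their orthogonality, Minkowski's inequality for $\sum_k\mathcal{R}_k$, and \eqref{eq:sums}. This proves the bound on the mean squared error. The bias equals $\sum_k\E[\mathcal{R}_k]$, which gives the second bound.
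\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sde}]
Since $|\sigma u|\le L_0^2$, condition \eqref{eq:A} implies
\begin{equation}
\label{eq:onesided}
(\alpha(x')-\alpha(x))\cdot(x'-x)\le-\gamma|x'-x|^2+L_0^2|x'-x|\,.
\end{equation}
In particular, \eqref{eq:sde} and \eqref{eq:nudge} have unique global strong solutions.

\emph{Assumption H2.} The noise cancels in $X'_t-X_t$, so \eqref{eq:A} gives $|X'_t-X_t|\le e^{-\gamma t}r$. Hence $|u_t|\le L_0(1\wedge r)$. The martingale $\int u_t\cdot\rmd B_t$ has a bracket at most $\Delta L_0^2(1\wedge r)^2$, so it is sub-Gaussian with this variance parameter. This proves H2.

\emph{Assumption H3.} Let $x_t$ solve $\dot x_t=\alpha(x_t)$ with $x_0=x$, and set $\Phi_k(x)=x_\Delta$. Applying \eqref{eq:onesided} to the pair $(0,x_t)$ gives $|x_t|\le e^{-\gamma t}|x|+t(L_0+L_0^2)$. The function $\mathcal{N}(z)=(1+|z|^2)^{1/2}$ is $1$-Lipschitz, and its Hessian is at most the identity. By It\^o's formula and \eqref{eq:onesided}, $\mathcal{N}(X_t-x_t)$ has a drift at most $3L_0^2/2$, and its bracket grows at rate at most $L_0^2$. Therefore, for $t\le\Delta$,
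\begin{equation}
\label{eq:spread}
\E\big[e^{q|X_t-x_t|}\big]\le\exp\big\{q+\Delta L_0^2(3q+q^2)/2\big\}\,.
\end{equation}

\emph{Assumption H4.} By \eqref{eq:spread}, every $\mathrm{L}^{p'}$ norm of $|X_t|$ is at most a constant times $1+|x|$, uniformly in $t\le\Delta$. Also $|X'_t-X_t|\le r$ and $|u_t|\le L_0r$. The variable $h'$ is \eqref{eq:functional} with $(X,\rmd B)$ replaced by $(X',\rmd B+u_t\rmd t)$. The Minkowski and Burkholder--Davis--Gundy inequalities give
\[
\|h\|_8\le C\eta(1+|x|)^{p+1}\,,\qquad\|h-h'\|_8\le C\eta\,r\,(1+|x|+|x'|)^{p+1}\,,
\]
which implies H4.

\emph{Euler scheme.} Let $\mathcal{T}(x)=x+\delta\alpha(x)$. By \eqref{eq:A} and the condition on $\delta$,
\[
|\mathcal{T}(x')-\mathcal{T}(x)+\delta\sigma u(x,x')|^2\le\big\{1-2\gamma\delta+\delta^2(\mathrm{Lip}(\alpha)+L_0^2)^2\big\}r^2\le e^{-\gamma\delta}r^2\,.
\]
This gives H2 as before. It also gives $|\mathcal{T}(x')-\mathcal{T}(x)|\le e^{-\gamma\delta/2}r+\delta L_0^2$. Hence $\Phi_k=\mathcal{T}^{\Delta/\delta}$ satisfies $|\Phi_k(x)|\le\rho|x|+\Delta(L_0+L_0^2)$. For every $z$ we have $\E[\mathcal{N}(z+\sigma B_\delta)]\le\mathcal{N}(z)+\delta L_0^2/2$, so Gaussian concentration yields
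\[
\E\big[e^{q\mathcal{N}(z+\sigma B_\delta)}\big]\le\exp\big\{q\mathcal{N}(z)+\delta L_0^2(q+q^2)/2\big\}\,.
\]
By iteration, \eqref{eq:spread} holds at the grid points, with $x_t=\mathcal{T}^{t/\delta}(x)$. Assumptions H3 and H4 follow as above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\vartheta=e^{-\Delta}$. Multiply the $j$th coordinate by $j$, which does not change $H_n$. The transition from $x$ is then Gaussian with mean $\vartheta x$ and covariance $(1-\vartheta^2)\mathrm{I}_d$. Call its density $\mathsf{q}(x,\cdot)$. Each particle is marginally standard Gaussian, the ancestor indices are independent of the Gaussian innovations, and $\phi_{0:n|n}[H_n]=0$.

Let $p_k^j$ be the proportion of particles at time $n$ which descend from $\xi_k^j$. The estimator based on ancestral lines is $S^{\mathrm{anc}}=\sum_{k=1}^n\sum_jp_k^j(\xi_k^j)^{(1)}$. Given the genealogy, it is a linear combination of independent centered Gaussian variables. The innovation of $(\xi_k^j)^{(1)}$ has variance $1-\vartheta^2$ and coefficient $p_k^j\sum_{l=0}^{n-k}\vartheta^l\ge p_k^j$. Moreover, $\E\sum_j(p_k^j)^2$ is the probability that two independent uniform indices at time $n$ have the same ancestor at time $k$. Hence, for $n\le N$,
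\begin{equation}
\label{eq:anc}
\E[(S^{\mathrm{anc}})^2]\ge(1-\vartheta^2)\sum_{l=1}^n\big\{1-(1-1/N)^l\big\}\ge(1-\vartheta^2)\frac{n^2}{4N}\,.
\end{equation}

Now let $S$ be a backward smoother and draw $J$ from $\Lambda_k(i,\cdot)$. Let $\hat J$ be the smallest index $j$ maximizing $\mathsf{q}(\xi_k^j,\xi_{k+1}^i)$. The validity condition gives $\PP(J\ne\hat J)=\PP(I_{k+1}^i\ne\hat J)$. By a union bound and $\mathbf{1}\{t\ge1\}\le\sqrt t$,
\begin{align*}
\PP(I_{k+1}^i\ne\hat J)&\le\frac1N\sum_{j\ne j'}\E\int\big\{\mathsf{q}(\xi_k^j,y)\mathsf{q}(\xi_k^{j'},y)\big\}^{1/2}\rmd y\\
&=\frac1N\sum_{j\ne j'}\E\exp\Big\{-\frac{\vartheta^2|\xi_k^j-\xi_k^{j'}|^2}{8(1-\vartheta^2)}\Big\}\le N\epsilon\,,
\end{align*}
where $\epsilon=(1+\vartheta^2/2)^{-d/2}$. For the last inequality, note that given the two parents, $\xi_k^j-\xi_k^{j'}$ is Gaussian with covariance $2(1-\vartheta^2)\mathrm{I}_d$, or $2\mathrm{I}_d$ if $k=0$. It follows that
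\[
D=\sum_{k=0}^{n-1}\sum_{i=1}^N\big\{1-\Lambda_k(i,I_{k+1}^i)\big\}\quad\text{satisfies}\quad\E[D]\le2nN^2\epsilon\,.
\]

The estimator $S$ is the mean of $H_n$ along an index path started uniformly at time $n$ and run backward with the matrices $\Lambda_k$. This path leaves the ancestral line with probability at most $1\wedge D$. Thus $|S-S^{\mathrm{anc}}|\le2n(1\wedge D)\max_{1\le k\le n,\,i}|(\xi_k^i)^{(1)}|$, and by the Cauchy--Schwarz inequality,
\[
\|S-S^{\mathrm{anc}}\|_2\le2n\,(2nN^2\epsilon)^{1/4}(3nN)^{1/4}\,.
\]
If $n\le N$ and $d\ge C\log(2N)$ with $C$ large enough, this is at most half the square root of the right-hand side of \eqref{eq:anc}. Then $\E[S^2]\ge(1-\vartheta^2)n^2/(16N)$.
\end{proof}

\end{document}
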